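# A Short Proof of the Sum-Rate Capacity of the Symmetric Two-User Linear Deterministic Interference Channel with Rate-Limited Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—Vahid and Avestimehr determined the sum-rate capacity of the symmetric two-user linear deterministic interference channel in which each receiver has a noiseless feedback link of rate $R_f$ to its own transmitter. We give a short, self-contained proof of their theorem for all interference levels and all real $R_f\ge 0$. The proof rests on one observation: on the top signal levels, weak and strong interference give the same channel with the receivers exchanged. One explicit zero-error code and two entropy bounds then cover all five regimes of the theorem.

## I. INTRODUCTION

Feedback leaves the capacity of a memoryless point-to-point channel unchanged [1], but its gain in an interference channel can be arbitrarily large [2]. This raises the question of how much gain survives when the feedback links have finite rate. Vahid and Avestimehr [3] answered it for the sum-rate of the symmetric two-user channel in the linear deterministic model of [4].

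Their proof treats the interference regimes one at a time. It has three feedback schemes and three converse arguments, and it imports the no-feedback scheme of [5] and the infinite-feedback bound of Suh and Tse (see [2]). Vahid, Suh and Avestimehr [6] later found the whole capacity region for arbitrary gains. Their inner bound uses random superposition coding, quantization and binning, backward decoding and Fourier–Motzkin elimination. Ashraphijuo, Aggarwal and Wang [7] gave explicit schemes for any number of users, again regime by regime. Another approach splits the channel into elementary subchannels and codes for each type [8], [9].

This paper proves the theorem of [3] with a single scheme and without using any earlier capacity result. There are two simplifications.

- Weak and strong interference are reduced to the same pair of outputs (Lemma 2.2). The five branches of the capacity become one formula, and the three converse arguments of [3] become one.
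- One code of length one slot serves this pair of outputs for all gains (Lemma 3.1). It is decoded by division with remainder, and it includes the middle range of gains for which [3] refers to [5].

The other ingredients are known. The split into common and private signals is due to Han and Kobayashi [10]. Forwarding the other user's bits after learning them through feedback appears in [2], [3], [11], and the two-block delay appears in [6]. Repeating signal levels is a familiar device (see, e.g., [12]), and coding by multiples of a polynomial is classical [13]. The converse condenses entropy arguments from [2], [6], [11], which go back to [14]. Its only new feature is that exchanging the receivers removes the need for a separate cut-set bound.

Section II states the theorem and gives the reduction. Section III constructs the code, Section IV proves the converse, and Section V concludes.

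## II. PROBLEM SETUP AND THE MAIN RESULT

Let the integers $n\ge1$ and $m\ge0$ be the direct and cross gains, and let $q=\max(n,m)$. Throughout, $\{i,j\}=\{1,2\}$, $x^+=\max(x,0)$, and signals are added over $\mathbb F_2$. In each time slot, transmitter $i$ sends $X_i\in\mathbb F_2^q$, listed from the top level down, and receiver $i$ observes

$$Y_i=S^{q-n}X_i+S^{q-m}X_j. \tag{1}$$

Here $S$ shifts a vector down by one level. A superscript $K$ denotes the whole sequence over $K$ slots.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Each input of transmitter $i$ is a function of $W_i$ and the feedback it has received so far. The sum-rate capacity $C_{\rm sum}$ is the supremum of $R_1+R_2$ over rate pairs at which each receiver can decode its own message with error probability tending to zero as $K\to\infty$.

After slot $k$, receiver $i$ sends $\lfloor kR_f\rfloor-\lfloor(k-1)R_f\rfloor$ noiseless bits to transmitter $i$, computed from its outputs so far. Write $F_i^K$ for all these bits. Our scheme obeys this slot-by-slot limit, while our converse needs only $H(F_i^K)\le KR_f$. The theorem therefore also holds if the limit is imposed on average over the $K$ slots.

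*Theorem 2.1 (Vahid and Avestimehr [3]):* For the channel (1) with feedback rate $R_f\ge0$ on each link, put $\alpha=m/n$ and $\beta=R_f/n$. Then

$$\frac{C_{\rm sum}}{n}=\begin{cases}\min(2-2\alpha+2\beta,\;2-\alpha), & 0\le\alpha\le\frac12,\\ \min(2\alpha+2\beta,\;2-\alpha), & \frac12\le\alpha\le\frac23,\\ 2-\alpha, & \frac23\le\alpha\le1,\\ \alpha, & 1\le\alpha\le2+2\beta,\\ 2+2\beta, & \alpha\ge2+2\beta.\end{cases} \tag{2}$$

Define

$$p=(n-m)^+,\qquad d=\min(|n-m|,\,m),\qquad s=m-d.$$

We prove the theorem in the form

$$C_{\rm sum}=2p+\min(m,\;2s+2R_f). \tag{3}$$

The following table shows that (2) and (3) agree. In its middle row, the minimum equals $2n-m$ whenever $\alpha\ge\frac23$.

| Range | $p$ | $s$ | Right side of (3) |
|---|---|---|---|
| $\alpha\le\frac12$ | $n-m$ | $0$ | $\min(2n-m,\;2n-2m+2R_f)$ |
| $\frac12\le\alpha\le1$ | $n-m$ | $2m-n$ | $\min(2n-m,\;2m+2R_f)$ |
| $\alpha\ge1$ | $0$ | $n$ | $\min(m,\;2n+2R_f)$ |

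Since $q=m+p$, we can write $X_i=(V_i,P_i)$, where the *common part* $V_i$ consists of the top $m$ levels and the *private part* $P_i$ of the bottom $p$ levels. Let $T$ be the shift by $d$ levels on $\mathbb F_2^m$, which has rank $s$, and set

$$Z_1=V_1+TV_2,\qquad Z_2=V_2+TV_1. \tag{4}$$

*Lemma 2.2:* In every slot:

(a) The bottom $m$ levels of $Y_i$ equal $V_j$ plus a function of $X_i$.

(b) The top $m$ levels of the two outputs are $Z_1$ and $Z_2$, in an order that depends only on $n$ and $m$.

(c) The bottom $p$ levels of $Y_i$ equal $P_i$ plus a function of $V_j$.

*Proof:* We have $S^{q-m}X_j=(0^p,V_j)$, which gives (a). If $m\le n$, then $Y_i=(V_i,P_i)+(0^p,V_j)$ and $d=\min(p,m)$. So the top $m$ levels of $Y_i$ are $Z_i$, and (c) holds. If $m>n$, then $p=0$, $d=m-n$, and $Y_i=TV_i+V_j=Z_j$. ∎

From here on we do not distinguish weak from strong interference.

## III. TRANSMISSION STRATEGY

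We arrange for both receivers to recover both common parts. By Lemma 2.2(c), the private parts can then be sent uncoded.

Two examples with $m=3$ show the idea. For $n=4$ or $n=2$ we have $d=1$. The inputs $V_1=(a,\,a+a',\,a')$ and $V_2=(b,0,0)$ give

$$Z_1=(a,\;a+a'+b,\;a'),\qquad Z_2=(b,\;a,\;a+a').$$

Each output reveals all three bits, so no feedback is needed.

For $n=5$ or $n=1$ we have $d=2$. The inputs $V_1=(a,\delta_1,a)$ and $V_2=(b,\delta_2,0)$ give

$$Z_1=(a,\;\delta_1,\;a+b),\qquad Z_2=(b,\;\delta_2,\;a).$$

Now $\delta_i$ appears only in $Z_i$. To place it in $Z_j$ as well, transmitter $j$ learns it from one bit of feedback and repeats it later on its own middle level.

Both examples are instances of the following code. Put $e=(d-s)^+$, so that

$$m-e=s+\min(s,d)=\min(m,2s). \tag{5}$$

*Lemma 3.1:* There is a linear code for one slot in which $V_i$ encodes two bit strings $A_i$ and $D_i$. The strings $A_1,A_2$ have $m-e$ bits in total, each $D_i$ has $e$ bits, and:

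(a) the bits of $D_i$ appear uncoded on fixed levels of $V_i$;

(b) $Z_i$ determines $A_1$, $A_2$ and $D_i$.

*Proof:* Identify $\mathbb F_2^m$ with the polynomials in $z$ of degree less than $m$, taking the top level as the constant term. Then $T$ is multiplication by $z^d$ modulo $z^m$. Write the strings as polynomials with exponents in the following ranges, any of which may be empty:

$$A_1:\ [0,s),\qquad A_2:\ [0,\min(s,d)),\qquad D_1,D_2:\ [s,d).$$

By (5), they have the stated lengths. Let $g=1+z^d$, except that $g=1$ if $d=0$, and send

$$V_1=gA_1+D_1,\qquad V_2=A_2+D_2. \tag{6}$$

Both have degree less than $s+d=m$. Neither $gA_1$ nor $A_2$ has an exponent in $[s,d)$, which proves (a).

We have $TD_i=0$ because $z^s$ divides $D_i$. Also $TA_2=z^dA_2=gA_2+A_2$, where all terms vanish if $d=0$. Hence

$$\begin{aligned}Z_1&=g\cdot(A_1+A_2)+(A_2+D_1),\\ Z_2&=z^d\cdot(gA_1\bmod z^s)+(A_2+D_2).\end{aligned} \tag{7}$$

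The polynomials $g$ and $z^d$ have degree $d$, and $A_2+D_i$ has degree less than $d$. So each line of (7) is a division with remainder, and $Z_i$ determines its quotient and remainder. The remainder gives $A_2$ and $D_i$, whose exponent ranges are disjoint. The quotient then gives $A_1$: in the first line by subtracting $A_2$, and in the second because $g(0)=1$ makes $g$ invertible modulo $z^s$. ∎

We now use this code over $N+2$ blocks of $N$ slots each. Let

$$u=\lfloor N\min(R_f,\,e/2)\rfloor.$$

• *Encoding.* In every slot, $A_i$ and $P_i$ carry fresh bits of user $i$. User $i$ also has fresh $u$-bit strings $\Delta_i(1),\dots,\Delta_i(N)$, and we set $\Delta_i(t)=0$ for all other $t$. Over one block, the strings $D_i$ offer $Ne\ge2u$ positions. In block $t$, transmitter $i$ fills them with $\Delta_i(t)$, then $\Delta_j(t-2)$, then zeros.

• *Feedback.* By Lemmas 3.1(a) and 2.2(a), each bit of $\Delta_j(t)$ reaches a fixed position of $Y_i$ in block $t$, added to a bit that transmitter $i$ knows. Receiver $i$ returns these $u$ output bits during block $t+1$, in which its link carries at least $\lfloor NR_f\rfloor\ge u$ bits. Transmitter $i$ thus knows $\Delta_j(t)$ before block $t+2$, as the encoding requires.

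• *Decoding.* By Lemmas 2.2(b) and 3.1(b), each receiver recovers $A_1$ and $A_2$ in every slot, together with one of the two entire sequences $D_1^K,D_2^K$. Either sequence lists all the strings $\Delta_1(t)$ and $\Delta_2(t)$, so it determines the other. Receiver $i$ therefore knows $V_1^K$ and $V_2^K$, and it obtains $P_i^K$ from Lemma 2.2(c). No errors occur.

The sum-rate is $2p+(m-e)+2u/(N+2)$. By (5), as $N\to\infty$ it tends to

$$2p+\min(m,\;m-e+2R_f)=2p+\min(m,\;2s+2R_f).$$

Lengths $K$ not of the form $N(N+2)$ are handled by adding $O(N)$ idle slots. This proves the lower bound in (3).

## IV. CONVERSE

Take any sequence of codes with vanishing error probability. Fano's inequality gives $H(W_i\mid Y_i^K)\le K\epsilon_K$ with $\epsilon_K\to0$. The pair $(W_i,Y_i^K)$ determines $F_i^K$ and hence $X_i^K$. So, by Lemma 2.2(a),

$$(W_i,Y_i^K)\ \text{ determines }\ (X_i^K,V_j^K). \tag{8}$$

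We prove one bound for each term of the minimum in (3).

*Lemma 4.1:* Every achievable rate pair satisfies $R_1+R_2\le2p+m$.

*Proof:* By (8), the triple $(W_1,Y_1^K,P_2^K)$ determines both input sequences, and hence $Y_2^K$. The chain rule gives

$$\begin{aligned}K(R_1+R_2)&\le H(Y_1^K,P_2^K)+H(W_1\mid Y_1^K)+H(W_2\mid Y_2^K)\\&\le K(q+p)+2K\epsilon_K.\end{aligned}$$

Since $q+p=2p+m$, the claim follows as $K\to\infty$. ∎

*Lemma 4.2:* Every achievable rate pair satisfies $R_1+R_2\le2p+2s+2R_f$.

*Proof:* The messages are independent, and $V_j^K$ is a function of $(W_j,F_j^K)$. Therefore

$$I(W_i;V_j^K)\le I(W_i;W_j,F_j^K)=I(W_i;F_j^K\mid W_j)\le KR_f.$$

Combining this with (8) and Fano's inequality,

$$KR_i+H(V_j^K)-KR_f\le H(W_i,V_j^K)\le H(W_i,Y_i^K)\le H(Y_i^K)+K\epsilon_K. \tag{9}$$

Since $T$ has rank $s$, (4) gives $H(Z_i^K)\le H(V_i^K)+Ks$. By Lemma 2.2(b), the two outputs are $Z_1$ and $Z_2$ in some order, each followed by $p$ further bits. Whichever the order,

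$$H(Y_1^K)+H(Y_2^K)\le H(V_1^K)+H(V_2^K)+2K(p+s). \tag{10}$$

Add (9) for $i=1,2$ and apply (10). The entropies of $V_1^K$ and $V_2^K$ cancel, leaving $R_1+R_2\le2(p+s+R_f+\epsilon_K)$. Let $K\to\infty$. ∎

The two lemmas give the upper bound in (3), and Theorem 2.1 follows.

## V. CONCLUSION

The sum-rate capacity of the symmetric two-user linear deterministic interference channel with feedback rate $R_f$ per link is $2p+\min(m,2s+2R_f)$, and the proof accounts for each term. The private levels supply $2p$ bits per slot. The code (6) delivers $\min(m,2s)$ common bits to both receivers without feedback. Each further common bit, up to a total of $m$, costs one bit of feedback and one retransmission. The reduction uses the symmetry of the gains; for unequal gains and the full capacity region, see [6].
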